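# Multi-Agent Planning under Local Büchi Specifications and Dynamic Dependencies: A Trichotomy and Tight Horizon Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much plan synthesis for agents with local temporal logic tasks can gain from tracking dependencies dynamically, as proposed by Tumova and Dimarogonas. The tasks are given as Büchi automata, whose current states and a fixed lookahead determine a dependency digraph. We assume that this digraph belongs to a given subgraph-closed family in every reachable configuration, and we classify the planning problem for all such families. If the family has arbitrarily long directed paths, or arbitrarily large in-degrees on directed cycles, the problem is PSPACE-complete and can require an exponential horizon. Otherwise, prefix-suffix plans of polynomial length suffice, and the problem is NP-complete unless the family has no arcs. If every dependency class in every reachable configuration has at most $k$ agents, each with at most $n$ local states, then for fixed $k$ the worst-case horizon needed to reach an accepting state is $\Theta(n^k)$, whatever the size of the team. If dependencies are restricted only along correct executions, the problem is PSPACE-complete even with one dependency at a time.

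**Key words:** Temporal logic, finite state machines, multi-agent planning, receding horizon, computational complexity.

## 1 Introduction

Temporal logic has become a common language for assigning missions to robot teams. In the bottom-up setting, each agent receives its own Linear Temporal Logic (LTL) formula, which may ask for the services of other agents, such as help with lifting a load. A plan can be found by searching the product of all agent models and task automata, but this product is exponential in the number of agents. Guo and Dimarogonas [10] therefore split the team offline into clusters of dependent agents.

Tumova and Dimarogonas [15,16] went further by exploiting the fact that dependencies change as the tasks progress. Their receding horizon planner looks $h$ transitions ahead in each automaton, links the agents that constrain each other within this range, and treats each resulting *dependency class* separately. Small classes make a single iteration cheap. However, the planner must extend its horizon when it sees no progress, and it must backtrack from dead ends. Whether small classes limit these costs was not determined.

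Our goal is to find out what a restriction on the dynamic dependencies can achieve for any planner. We take the tasks as Büchi automata and fix $h$. We suppose that in every reachable configuration the dependency digraph lies in a given family closed under subgraphs. Bounded class size is one such family. We make no separate assumption on the offline dependency graph.

The paper makes three contributions.

1. We classify every family (Theorem 1). Long directed paths and large in-degrees on directed cycles each lead to PSPACE-completeness and exponential horizons, and they are the only obstructions. Without them, plans have polynomial length and the problem is in NP. It is NP-hard as soon as one arc is allowed.
2. For classes of at most $k$ agents with $n$ local states each, the worst-case horizon is $\Theta(n^k)$ for fixed $k$, independently of the number of agents (Theorem 2). The lower bound shows that the horizons suggested for completeness in [16, Sec. 5] are too short already for two agents.
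3. It is not enough that the dependencies are sparse along correct executions. With one arc at a time on every such execution, the problem is still PSPACE-complete (Theorem 3).

The closest earlier results concern *static* causal graphs in classical planning. Chen and Giménez [7] proved that, under an assumption from parameterized complexity, a class of causal graphs is tractable exactly when its components have bounded size. Bäckström and Jonsson [3] obtained NP-hardness results for large components. On chains, plans can be exponentially long [8] and their existence is NP-hard [9], while general acyclic causal graphs are PSPACE-complete [11]. Upper bounds on plan length have been derived by decomposing a system into subsystems [1,2,5]. Our hypothesis supplies no such decomposition, since a team with small dynamic classes can have a large, strongly connected offline graph. To our knowledge, the dynamic case has not been classified before. Our main technical contribution lies in the upper bounds, which use the standard notions of causal order and consistent cut [6,13]. The hardness proofs adapt known constructions, credited in Sec. 4.4.

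Sec. 2 collects notation, and Sec. 3 states the problem. Sec. 4 develops the bounds and constructions. Sec. 5 derives the theorems and discusses them. Sec. 6 gives examples, and Sec. 7 concludes.

## 2 Preliminaries

Dependency digraphs are finite and have no loops. Paths and cycles in them are directed and simple, and a cycle may have length two. A *family* is a nonempty set of such digraphs closed under isomorphism and subgraphs, where isolated vertices are ignored.

A digraph is *$(d,\Delta)$-thin* if it has no path with $d$ arcs and each vertex that lies on a cycle has in-degree at most $\Delta$. A family is *thin* if all its members are $(d,\Delta)$-thin for some common $d,\Delta\ge1$. An *$\ell$-hub* consists of a cycle of length $\ell\ge2$ and any number of further vertices, all with an arc to the same vertex of the cycle.

**Lemma 1.** *A family that is not thin contains all paths, or all $\ell$-hubs for some $\ell$.*

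**Proof.** Suppose that it does not contain all paths. Then its paths and cycles have bounded length. Hence, for some $\ell$, vertices on cycles of length $\ell$ have unbounded in-degree. At most $\ell-1$ in-neighbors of such a vertex lie on the cycle, so every $\ell$-hub occurs as a subgraph. ∎

For LTL and Büchi automata (BAs), see [4]. The transitions of a BA are represented by Boolean formulas over the propositions. We omit rejecting sinks, so a BA need not have a transition on every letter. We use Kozen's theorem [12]: deciding whether given deterministic finite automata $\mathcal A_1,\dots,\mathcal A_r$ accept a common word is PSPACE-complete.

## 3 Problem Formulation and Approach

We use the model of [16], with agents $1,\dots,N$.

**Agents and Specifications.** Agent $i$ has a finite transition system with state set $S_i$ and a set of services $\Pi_i$. The sets $\Pi_i$ are pairwise disjoint. An action is either silent or provides a subset of $\Pi_i$, and every state has a silent self-loop. Actions have arbitrary positive durations, and the agents may synchronize to start their next actions together.

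The *local word* of agent $i$ has a letter for each of its non-silent actions. The letter is the set of services provided by all actions that start at the same instant. The task of agent $i$ is a BA $\mathcal B_i$ with state set $Q_i$. A *solution* prescribes actions and synchronizations so that, for all durations, each agent's local word is infinite and accepted by its BA. We put $n=\max_i|S_i||Q_i|$.

**Team Runs.** A *configuration* gives each agent a *local state* $(s_i,q_i)\in S_i\times Q_i$. In a *step*, some nonempty set of agents *move*, executing one action each, while the others idle. A silent move leaves $q_i$ unchanged. A non-silent move takes a transition of $\mathcal B_i$ on the set of all services provided in the step. Such a move is *accepting* if it ends in an accepting state.

A *run* is a sequence of steps. A configuration is *reachable* if a run leads to it from the initial configuration. An infinite run from the initial configuration is *accepting* if each agent makes infinitely many accepting moves.

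A solution exists if and only if an accepting run exists. Given the run, replace idling by silent self-loops and synchronize before every action. Given a solution, set all durations to 1 and group the actions by their starting times.

**Dependencies.** The following restates Defs. 4 and 5 of [16].

**Definition 1 (Dependency graph).** An agent $j\ne i$ *participates* in $q\in Q_i$ if there are a transition $(q,\sigma,q')$ and a set $\varsigma\subseteq\Pi_j$ such that $(q,(\sigma\setminus\Pi_j)\cup\varsigma,q')$ is not a transition. For a configuration $c$ and a lookahead $h\ge0$, the digraph $D^h(c)$ has an arc $i\to j$ if $j$ participates in a state of $\mathcal B_i$ reachable from $q_i$ in at most $h$ transitions. Its weakly connected components are the *dependency classes*.

Since $D^0(c)\subseteq D^h(c)$, it suffices to prove upper bounds under hypotheses on $D^0$.

**Definition 2 (Required horizon).** The *required horizon* of a team is the least $H$ with the following property. If an agent can make an accepting move in some run from a reachable configuration, then it can do so within $H$ steps from that configuration.

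This is the depth to which a planner may have to search before it sees a given agent reach an accepting state (cf. Assumptions 1 and 2 of [16]).

**Problem 1.** Fix a family $\mathcal G$ and a lookahead $h\ge0$. *Given* a team with the promise that $D^h(c)\in\mathcal G$ for every reachable $c$, *decide* whether it has a solution.

Our algorithms need to be correct only when the promise holds, and our reductions produce only teams that satisfy it.

The approach to the upper bounds is to stop an agent in the middle of a run and let the others continue as far as they can. Everyone who would later have been influenced by the stopped agent ends up waiting for it, directly or indirectly. Dependencies that were spread over time thus appear together in one reachable configuration. We show that in a very long run without shortcuts, suitably placed stops expose a long path or a large in-degree on a cycle.

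## 4 Problem Solution

Sec. 4.1 introduces two ways of deleting moves from a run. Secs. 4.2 and 4.3 use them to bound run lengths and horizons. Sec. 4.4 constructs the matching hard instances.

### 4.1 Cuts and Shortcuts

Fix a finite run from a reachable configuration. An *event* is a pair $(i,t)$ such that agent $i$ moves at step $t$. It *reads* an event $(j,t)$ if $j$ participates in the automaton state of $i$ before that step. An event *directly needs* the events that it reads and all earlier events of its own agent. The relation *needs* is the reflexive and transitive closure.

The *cone* $U(E)$ of a set of events $E$ consists of the events that need some member of $E$. For a single event $e$, let $F(e)$ be the set of agents with an event in $U(e)$. It contains the agent of $e$, and

$$e'\text{ needs }e\quad\Longrightarrow\quad F(e')\subseteq F(e).\tag{1}$$

To *delete* an event is to let its agent idle instead. Steps that become empty are dropped. By Def. 1, the services of non-participating agents can be removed from a letter, one agent at a time, without disabling a transition. Hence **a move remains possible from the same local state if no event that it reads is deleted**.

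**Lemma 2 (Cut).** *For each cone $U$ there is a reachable configuration $c_U$ with the following property. If the first event of an agent $x$ in $U$ reads an event of $y$, then $x\to y$ is an arc of $D^0(c_U)$.*

**Proof.** Delete all of $U$. Each agent keeps a prefix of its moves, and no remaining event reads a deleted one. The result is therefore a run. Let $c_U$ be its last configuration. There, $x$ is in the local state that preceded its first event in $U$. ∎

List the events of $U(E)$ by step. Within a step, list them by the length of a shortest chain of direct needs leading to $E$. Every event of $U(E)\setminus E$ then directly needs an event listed earlier. If it is the first event of its agent in the cone, it must read that event.

Apply this to $E=\{f\}$, where $f$ is an event of agent $b$. For $x\in F(f)$, write $f[x]$ for the first event of $x$ in $U(f)$. For $x\ne b$, choose an earlier-listed event that $f[x]$ reads, and call its agent $y$ the parent of $x$. Then $f[x]$ needs $f[y]$, and $f[y]$ is listed earlier. The arcs from children to parents thus form a tree $T(f)$ on $F(f)$ with root $b$.

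**Lemma 3 (Waiting tree).**

*(i) $T(f)\subseteq D^0(c)$ for some reachable $c$.*

*(ii) Suppose that $y$ has $m$ children in $T(f)$, and that $y\in F(f[x])$ for some child $x$. Then, for some reachable $c$, the vertex $y$ lies on a cycle of $D^0(c)$ and has in-degree at least $m$.*

**Proof.** Part (i) is Lemma 2 for $U(f)$.

For (ii), let $E=\{f[x]:x\text{ is a child of }y\}$ and $U=U(E)$. As $U\subseteq U(f)$, the first event in $U$ of a child $x$ is $f[x]$. So $D^0(c_U)$ contains all $m$ arcs into $y$.

We claim that every agent $z$ with an event in $U$ has a walk of positive length to $y$ in $D^0(c_U)$. Use induction on the position of its first event in the list of $U$. If that event is in $E$, then $z\to y$. Otherwise it reads an earlier-listed event of some agent $z'$. Then $z\to z'$, and the induction hypothesis applies to $z'$.

By assumption, $y$ itself has an event in $U$. Hence it lies on a cycle. ∎

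A set $X$ of agents is *unobserved* in an interval of steps if no agent outside $X$ reads an event of $X$ there. Suppose that, in addition, the local states of $X$ are the same before and after the interval. Deleting all events of $X$ in the interval then gives a run with the same first and last configurations.

A run is *reduced* if no such deletion removes an event. Every finite run can be reduced by repeating this operation. Since $X$ has at most $n^{|X|}$ joint local states, a reduced run satisfies

$$X\text{ unobserved in }J\quad\Longrightarrow\quad\text{fewer than }n^{|X|}\text{ steps of }J\text{ contain an event of }X.\tag{2}$$

**Lemma 4.** *In a reduced run, let $J$ be an interval whose first step contains an event $f$ of agent $b$. If at most $K$ agents have an event of $U(f)$ in $J$, then $b$ has at most $n+n^2+\dots+n^K$ events in $J$.*

**Proof.** For $t\in J$, let $X_t$ be the set of agents with an event of $U(f)$ at or before step $t$. These sets are nondecreasing, contain $b$, and have size at most $K$. Let $[\tau,\tau']$ be a maximal subinterval on which $X_t=X$.

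After step $\tau$, every event of $X$ lies in $U(f)$. An outside agent reading such an event would therefore join $X_t$. So $X$ is unobserved in $(\tau,\tau']$, and by (2), agent $b$ has at most $n^{|X|}$ events in $[\tau,\tau']$. Sum over the different sizes of $X$. ∎

### 4.2 Thin Dependency Graphs

Let $\Phi_x(t)=F(e)$, where $e$ is the first event of agent $x$ at or after step $t$. If there is no such event, let $\Phi_x(t)=\emptyset$. By (1), $\Phi_x(t)$ can only shrink as $t$ grows. The run therefore splits into at most $N^2+1$ intervals, called *epochs*, on which all the $\Phi_x$ are constant. Within an epoch we omit $t$, and every event $e$ of $x$ has $F(e)=\Phi_x$.

Throughout this subsection, the run is reduced and $D^0(c)$ is $(d,\Delta)$-thin for every reachable $c$. Put

$$K=1+\Delta+\dots+\Delta^{d-1},\qquad L=1+n+\dots+n^K,\qquad \beta=2LN^2.$$

**Lemma 5.** *Let $J$ be an interval within an epoch that contains at least $L$ events of agent $b$. Suppose that the first of them, $f$, occurs at the first step of $J$. Then $T(f)$ has an arc $x\to y$ such that $f[x]$ lies in $J$ and $\Phi_x\subsetneq\Phi_y$.*

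**Proof.** The agents $x$ with $f[x]$ in $J$ form a subtree $T'$ containing the root. By Lemma 4, it has more than $K$ vertices. By Lemma 3(i), its depth is at most $d-1$. Some vertex $y$ therefore has more than $\Delta$ children in $T'$. Let $x$ be one of them.

By (1), $\Phi_x\subseteq\Phi_y$. If equality held, then $y\in\Phi_y=F(f[x])$, and Lemma 3(ii) would contradict thinness. ∎

**Lemma 6.** *The run has fewer than $N(N^2+1)\beta^d$ steps.*

**Proof.** Otherwise some agent $b_1$ has $\beta^d$ events in one epoch. Mark these events. We work backwards in time within this epoch to construct a path with $d$ arcs.

*Choosing the stops.* For $l=1,\dots,d$, suppose that agent $b_l$ has $\beta^{d+1-l}$ marked events. Split them into $2N^2\beta^{d-l}$ consecutive batches of $L$ events. Apply Lemma 5 to the interval spanned by each batch. Some pair $(x,y)$ is obtained for at least $2\beta^{d-l}$ batches.

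Set $b_{l+1}=x$ and $a_l=y$. Let $J_l$ be the interval of the last of these batches, and let $f_l$ be the first event of that batch. Each of the earlier ones supplies a distinct event of $b_{l+1}$ that reads an event of $a_l$ before $J_l$ begins. Mark $\beta^{d-l}$ of these events and continue.

At the end, $b_{d+1}$ has one marked event. Call it $f_{d+1}$, and let $J_{d+1}$ consist of its step. For each $l\le d$, the interval $J_{l+1}$ entirely precedes $J_l$, and $f_{l+1}$ reads an event of $a_l$.

*The pieces of the path.* For $l\le d$, let $P_l$ be the path from $a_l$ to $b_l$ in $T(f_l)$, possibly a single vertex. Let $P_{d+1}$ be the vertex $b_{d+1}$. For each $z$ on $P_l$, the event $f_l[z]$ lies in $J_l$. For $l\le d$, Lemma 5 and (1) give

$$\Phi_{b_{l+1}}\subsetneq\Phi_{a_l}\subseteq\Phi_z\subseteq\Phi_{b_l}.\tag{3}$$

In particular, the paths $P_l$ are pairwise disjoint.

*The stops do not interfere.* Let $U=U(\{f_1,\dots,f_{d+1}\})$. We claim that for $z$ on $P_l$, the first event of $z$ in $U$ is $f_l[z]$. Suppose that an earlier event $e$ of $z$ belongs to $U(f_m)$.

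The case $m=l$ is excluded by the definition of $f_l[z]$. The case $m<l$ is excluded because $f_m$ occurs after $J_l$. If $m>l$, then $e$ occurs between $f_m$ and $f_l[z]$, and so within the epoch. Then

$$\Phi_z=F(e)\subseteq F(f_m)=\Phi_{b_m}\subseteq\Phi_{b_{l+1}},$$

contrary to (3). This proves the claim.

By Lemma 2, $D^0(c_U)$ contains every $P_l$ and every arc $b_{l+1}\to a_l$. Together they form a path with at least $d$ arcs, which contradicts thinness. ∎

### 4.3 Bounded Dependency Classes

For bounded classes, the horizon can be bounded with the optimal exponent and without reference to $N$.

**Lemma 7.** *If all classes of $D^0(c)$ have at most $k$ agents for every reachable $c$, then the required horizon is at most $3\cdot2^k k^{2k+2}n^k$.*

**Proof.** Consider a run from a reachable configuration $c$ whose last step contains an accepting move of agent $i$. Let $R$ be the class of $i$ in $D^0$ just before that step. No outside agent participates in the states of $R$. So the agents of $R$ can make their moves of this step on their own whenever they are in the same local states.

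Take a run from $c$ with the fewest events that brings $R$ to these local states. It is reduced, and it suffices to bound its length. By Lemma 3(i), $|F(e)|\le k$ for every event $e$. Moreover, $F(e)$ meets $R$, since otherwise $U(e)$ could be deleted.

Let $\Gamma$ be the digraph with an arc $x\to y$ whenever an event of $x$ reads an event of $y$ in this run. A chain of needs gives a path in $\Gamma$, lying inside $F(e)$, from $R$ to the agent of $e$. Out-degrees in $\Gamma$ are at most $n(k-1)$. Hence

$$\text{at most }k(nk)^s\text{ agents are within distance }s\text{ from }R\text{ in }\Gamma.\tag{4}$$

*Items.* An *item* is a pair $(X,t)$ such that some event $e$ at step $t$ has $F(e)=X$. Every step has an item, so we count items. The *members* of an item are the agents in

$$M(X,t)=\{x:\Phi_x(t)=X\}\subseteq X,$$

and its *weight* is their number.

Each $x\in X$ has one of the statuses $\Phi_x(t)\not\subseteq X$, $\Phi_x(t)=X$ and $\Phi_x(t)\subsetneq X$, and its status can only advance in this order. So time splits into at most $2k+1$ *$X$-phases* on which all these statuses are constant.

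Call $(X,t)$ *watched* if, at step $t$, an event $e'$ with $F(e')=X'\subsetneq X$ reads an event $e$ with $F(e)=X$. Fix one such $X'$ for each watched item. Consider a subinterval of an $X$-phase that contains no watched item of $X$. By (1), the member set is unobserved there. By (2), the subinterval has fewer than $n^g$ items of $X$, where $g$ is their weight.

*A forest on the items.* Given $(X,t)$, find the first watched item $(X,t')$ with $t'\ge t$ in the same $X$-phase. The *parent* of $(X,t)$ is $(X',t')$, with $X'$ as fixed above. If there is no such watched item, $(X,t)$ is a *root*. We have two bounds.

(a) An item $(X',t')$ has at most $k^2n^g$ children of weight $g$. Indeed, it has at most $k$ events, each reading fewer than $k$ events. This leaves at most $k^2$ choices of $X$, and then at most $n^g$ choices of $t$.

(b) An agent $x$ is a member of at most $3k^2n^g$ roots of weight $g$. Indeed, $\Phi_x$ takes at most $k$ nonempty values. Each value has at most $2k+1$ phases, and each phase contains fewer than $n^g$ such roots.

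*Members along a branch are disjoint.* Let $(X_0,t_0),\dots,(X_m,t_m)$ be the branch from a root to an item. Write $M_l$ for the member sets and $g_l$ for the weights. Then $X_l\subsetneq X_{l+1}$, and $t_l$ and $t_{l+1}$ lie in the same $X_{l+1}$-phase.

If $x\in M_l$, then $\Phi_x(t_l)\subsetneq X_{l+1}$, and therefore $\Phi_x(t_{l+1})\subsetneq X_{l+1}$. Repeating the argument gives $\Phi_x(t_p)\subsetneq X_p$ for every $p>l$. The sets $M_l$ are thus disjoint subsets of $X_m$. In particular, $g=\sum_l g_l\le k$ and $m\le g-1$.

*Heavy branches start near $R$.* Choose $x\in M_0$ that moves at step $t_0$, and a path in $\Gamma$ from $R$ to $x$ inside $X_0$. Let $a$ be its first vertex in $\bigcup_lM_l$, say $a\in M_l$. The preceding vertices lie in $X_m\setminus\bigcup_lM_l$, so $a$ is within distance $k-g$ from $R$. Also $x\in X_0\subseteq X_l\subseteq\Phi_a(1)$. By (4), for a given $g$ there are at most $k^2(nk)^{k-g}$ possibilities for $x$.

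By (a) and (b), the number of items whose branch has a given weight sequence is therefore at most

$$k^2(nk)^{k-g}\cdot3k^2n^{g_0}\prod_{l=1}^m k^2n^{g_l}\;\le\;3k^{2k+2}n^k.$$

There are $2^k-1$ nonempty sequences of positive integers with sum at most $k$. Summing over them and adding the final step proves the bound. ∎

### 4.4 Hard Instances

All our instances are built from *scripts*. A script is a finite directed multigraph with an initial vertex and some accepting vertices. Its edges are the services of its agent. An edge may have a *guard*, which is a set of edges of one other agent. Every vertex also has an unguarded loop that belongs to no guard, and we do not mention these loops below.

The agent's transition system has one state, with a silent loop and a loop providing $\{e\}$ for each edge $e$. Its BA is the script. Edge $e$ can be taken on a letter $\sigma$ if $e$ is the agent's only service in $\sigma$ and $\sigma$ meets the guard of $e$, if there is one. We then say that the agent *hears* the other agent's edge.

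Only the owners of the guards on outgoing edges can participate in a vertex. Since services name the edges, the language of a script is defined by an LTL formula of polynomial size. The formula says that the agent's services form a walk from the initial vertex, that their guards hold, and that the walk enters accepting vertices infinitely often.

Lemma 8 is the usual counter construction, and Lemma 9 is a padded form of the reduction for star-shaped causal graphs (cf. [3,8]). Lemma 10 follows the layout of [9], which generates a message, filters it, and checks that nothing was lost. We combine it with the technique of expanding and then contracting a budget, known from lossy channels [14].

**Lemma 8.** *For $n\ge2$ and $k\ge1$, there is a solvable team of $k$ agents, each with $n$ local states, whose required horizon is at least $(n-1)n^{k-1}$. All its dependency graphs are subgraphs of a path.*

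**Proof.** Each script is the cycle $0\to1\to\dots\to n-1\to0$, with initial vertex $0$ and accepting vertex $n-1$. For $i<k$, every cycle edge of agent $i$ is guarded by the edge $n-1\to0$ of agent $i+1$. Running the team as a counter in base $n$ gives an accepting run.

If agent $i$ has taken $m$ cycle edges, then agent $i+1$ has taken at least $mn$. Agent 1 needs $n-1$ cycle edges for its first accepting move. ∎

**Lemma 9.** *For each fixed $h$, Prob. 1 is NP-hard for the family of digraphs with at most one arc.*

**Proof.** Take a formula in conjunctive normal form. Each variable has an agent that moves from its initial vertex to one of two accepting vertices, *true* and *false*. At each of them, it has a loop announcing that value.

One further agent has a *test vertex* for each occurrence of a literal, and it starts at the first one. From a test vertex, it can hear the announcement that satisfies the literal and proceed to the first test vertex of the next clause. After the last clause, it proceeds to its only accepting vertex instead. From a test vertex, it can also take an unguarded edge to the next literal of the same clause, if there is one. Insert a path of $h$ unguarded edges after each of these edges.

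At most one test vertex is within $h$ edges of any vertex, so every $D^h(c)$ has at most one arc. An accepting run exists exactly when the formula is satisfiable. ∎

**Lemma 10.** *For each fixed $h$, Prob. 1 is PSPACE-hard for the family of subgraphs of paths.*

**Proof.** Given $\mathcal A_1,\dots,\mathcal A_r$, add a letter that loops at every state. Let $p\ge1$ be least such that $2^p$ is at least the product of their numbers of states. The original automata accept a common word if and only if the new ones accept a common word of length $2^p$.

We arrange agents in a line. Some edges *emit* a letter, and an agent hears only emissions of its predecessor. The agents are, in order:

- A source, which can emit one arbitrary letter, once.
- $p$ doublers. Each repeatedly hears a letter and then emits two arbitrary letters on two unguarded edges.
- $r$ filters. Filter $j$ is a copy of $\mathcal A_j$ in which a transition on $a$ hears $a$ and emits $a$.
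- $p$ halvers. Each emits a letter together with every second letter that it hears.
- A sink, which enters its only accepting vertex upon hearing a letter.

The filters accept in their final states. All vertices of the source, doublers and halvers are accepting. Every dependency arc leads from an agent to its predecessor.

In any run, the last doubler emits at most $2^p$ letters, and each filter emits a subsequence of its predecessor's output. The sink can accept only if the last filter emits at least $2^p$ letters. In an accepting run, all filters therefore process the same word and end in final states.

Conversely, feed a common word of length $2^p$ through the line letter by letter. A doubler with nothing left to emit is first refilled by its predecessor, recursively. The source's letter suffices for $2^p$ emissions of the last doubler. Each of them passes through all filters in one step and increments the binary counter formed by the halvers. The sink hears the overflow, and all agents then loop at accepting vertices. ∎

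**Lemma 11.** *For fixed $h$ and $\ell\ge2$, Prob. 1 is PSPACE-hard for the family of subgraphs of $\ell$-hubs. It has solvable instances of size polynomial in $N$ with required horizon $2^{\Omega(N)}$.*

**Proof.** Extend $\mathcal A_1,\dots,\mathcal A_r$ by an end marker $\#$ that can be read only in final states. The team consists of $r$ cells, a controller and $\ell-2$ relays.

Cell $j$ simulates $\mathcal A_j$. To take a transition on $a$, it hears the controller's *command* $(j,a)$ and then takes an unguarded *acknowledgement* edge.

For each letter $a$, the controller has a path from its initial vertex with the edges

$$(1,a),\ \text{wait},\ (2,a),\ \text{wait},\ \dots,\ (r,a),\ \text{wait}.$$

The commands are unguarded. The path returns to the initial vertex if $a\ne\#$, and otherwise ends in the controller's only accepting vertex. All vertices of the other agents are accepting.

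If $\ell=2$, the $j$-th wait edge hears an acknowledgement of cell $j$. If $\ell\ge3$, the first relay cyclically hears an acknowledgement of each of the cells $1,\dots,r$, and emits a signal after each. Every further relay alternates between hearing the previous relay's signal and emitting its own. The wait edges hear the last relay. In both cases, insert $h$ unguarded edges after every edge guarded by a cell.

The agent that listens to the cells does so in a fixed cyclic order. Because of the inserted edges, it has an arc to at most one cell in $D^h(c)$. The other arcs lead from the cells to the controller and from the controller along the relays. So $D^h(c)$ is a subgraph of an $\ell$-hub.

The number of wait edges taken never exceeds the number of acknowledgements, which never exceeds the number of commands heard. When the controller enters its accepting vertex, it has taken as many wait edges as commands. Hence every command has been heard, and all the automata have read the same word $w\#$. Conversely, a common word gives an accepting run by passing each command and acknowledgement on in turn.

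For the horizon, use partial automata over $\{1,\dots,r\}$ with initial state 0 and final state 1. In $\mathcal A_j$, letter $j$ leads from 0 to 1, larger letters lead from 1 to 0, and smaller letters loop at both states. Each letter that all of them can read increments their joint state as a binary counter. The only common word thus has length $2^r-1$. The controller cannot accept before processing it, and $N=r+\ell-1$. ∎

## 5 Solution Analysis and Discussion

**Theorem 1.** *Fix a family $\mathcal G$ and a lookahead $h\ge0$, and consider teams with $D^h(c)\in\mathcal G$ for every reachable $c$.*

*(i) If no member of $\mathcal G$ has an arc, Prob. 1 is in P.*

*(ii) If $\mathcal G$ is thin and some member has an arc, Prob. 1 is NP-complete. The required horizon is polynomial in $n$ and $N$. Every solvable team has an accepting run consisting of a prefix and a repeated cycle, both of polynomial length.*

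*(iii) If $\mathcal G$ is not thin, Prob. 1 is PSPACE-complete. It has solvable instances of size polynomial in $N$ with required horizon $2^{\Omega(N)}$.*

**Proof.** (i) No agent participates in a reachable state of another. It suffices to check that each agent, moving alone, can reach a cycle containing an accepting move.

(ii) By Lemma 6, every finite run from a reachable configuration can be replaced by one of polynomial length with the same endpoints. Applying this to the part before an accepting move bounds the horizon.

An accepting run has two occurrences of one configuration between which every agent makes an accepting move. Keep one such step for each agent. Replace the prefix and the at most $N+1$ connecting pieces by reduced runs. This gives a prefix and a cycle of polynomial length, which can be guessed and checked in polynomial time. Hardness is Lemma 9.

(iii) The prefix and the cycle can be guessed step by step in polynomial space, so the problem is in PSPACE by Savitch's theorem. By Lemma 1, $\mathcal G$ contains all paths or all $\ell$-hubs for some $\ell$. In the first case, apply Lemma 10, and Lemma 8 with $n=2$. In the second, apply Lemma 11. ∎

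**Theorem 2.** *Suppose that, for some lookahead, all dependency classes in all reachable configurations have at most $k$ agents. Then the required horizon is at most $3\cdot2^kk^{2k+2}n^k$. Moreover, every reachable configuration can be reached with at most $n+n^2+\dots+n^k$ moves per agent.*

*Conversely, for all $n\ge2$ and $N\ge k$, some solvable team satisfies the hypothesis for every lookahead and has required horizon at least $(n-1)n^{k-1}$.*

**Proof.** The first bound is Lemma 7. For the second, take a reduced run to the configuration. Lemma 3(i) gives $|F(f)|\le k$ for the first event $f$ of each agent, so Lemma 4 applies with $K=k$. The lower bound is Lemma 8, with $N-k$ independent agents added. ∎

Both theorems assume sparse dependencies also in configurations from which the tasks can no longer be met. This part of the assumption cannot be dropped.

**Theorem 3.** *For each fixed $h$, solvability is PSPACE-complete for teams in which $D^h(c)$ has at most one arc whenever $c$ lies on an accepting run.*

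**Proof.** Membership is as in Theorem 1. For hardness, modify the construction of Lemma 11 with $\ell=2$.

A cell now has an accepting *rest* vertex for each state of its automaton, and it starts at rest. From a rest vertex, an unguarded *wake-up* edge and $h$ further unguarded edges lead to a vertex where the cell listens for a command. Hearing a command takes it directly to the rest vertex of the successor state. At all other vertices the cell is *awake*, and these vertices are not accepting.

For each letter $a$ and each $j$ in turn, the controller hears a wake-up of cell $j$, issues $(j,a)$, and takes $h$ unguarded edges. Between the wake-up and the command, it *serves* $j$.

We claim that in an accepting run, cell $j$ is awake exactly when it is served. Service starts only when $j$ wakes up, and $j$ returns to rest only when its service ends. At the first failure of the claim, $j$ is therefore awake and not served. From then on, the controller cannot hear a wake-up of $j$, and $j$ cannot hear a command. So $j$ never accepts again, which proves the claim.

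Consequently, every command is heard in an accepting run, and the automata accept a common word. Conversely, a common word gives an accepting run.

While $j$ is served, the controller and all resting cells are more than $h$ edges away from any vertex with a guarded outgoing edge. The only possible arc then leads from $j$ to the controller. At other times all cells rest, and the only possible arc leads from the controller to one cell. ∎

These results delimit what the decomposition of [16] can achieve. For static graphs, bounded components give polynomial time [7]. Bounded dynamic classes lower the complexity from PSPACE to NP, but even one arc at a time rules out a polynomial-time solvability test unless P = NP. On the positive side, for a thin family a whole plan can be obtained before execution from one satisfiability instance of polynomial size. No executed service then has to be undone.

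It is suggested in [16, Sec. 5] that an automaton horizon of $\max_i|Q_i|$ and a product horizon of $\max_i|S_i|$ ensure completeness. In Lemma 8 with $k=2$ and $n=3$, each transition system has one state and each BA has three, or four with a rejecting sink. Yet agent 1 needs six steps to reach an accepting state without a task being violated. Theorem 2 gives the correct order of magnitude for fixed $k$. Its bound that is independent of $N$ concerns progress only, since a short run to an accepting state may still lead to a dead end.

Finally, for fixed $k$ and $h$, the hypothesis of Theorem 2 can be checked in coNP. Take a run with the fewest events that ends in a configuration with a class larger than $k$. It is reduced, and deleting any nonempty cone leads to a configuration whose classes have size at most $k$. Hence $|F(e)|\le k$ for all its events, and Lemma 4 bounds its length by a polynomial. The run, together with letters witnessing the arcs of the large class, certifies the violation.

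## 6 Example

**Finitely many changes of partner.** Place the agents on a connected 3-regular graph whose edges are properly colored with $1,2,3$. Each agent follows a script with three consecutive stages and then works alone. In stage $s$, it performs an arbitrary joint task with its neighbor of color $s$, and all its guards refer to that neighbor. The edges by which the two leave the stage guard each other, so they leave it together.

The offline dependency class is the whole team, and the centralized product can have $n^N$ states. Now draw an arc from each unfinished agent to its current partner. The resulting digraph contains $D^0(c)$. The partner is either in an earlier stage, or in the same stage and points back. Each nontrivial component is thus a 2-cycle with two attached trees, in which stages strictly increase away from the cycle. An agent has at most one child in each stage, so each tree has at most four vertices, including its root. All classes therefore have at most eight agents. By Theorem 2, the required horizon is $O(n^8)$, for every such graph and all joint tasks.

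**Recurrent collaboration.** Place $N\ge2$ agents on a ring. Agent $i$ can provide a service $a_i$ at any time, and its task is $\mathsf G\,\mathsf F\,(a_i\wedge a_{i+1})$, with indices modulo $N$. There is an accepting run in which only two agents move at a time.

Choose any BAs for these formulas, and any accepting run. Agent $i$ reads agent $i+1$ infinitely often. Otherwise, all sufficiently late occurrences of $a_{i+1}$ could be erased from its local word without affecting the run of $\mathcal B_i$, and $\mathcal B_i$ would accept a word violating the task. In a long enough prefix, the cone of the first event therefore meets every agent. By Lemma 3(i), some reachable configuration has a single class of size $N$. No translation of the formulas and no choice of lookahead avoids this.

## 7 Summary and Future Work

We have classified multi-agent planning with local Büchi tasks under every subgraph-closed restriction on the reachable dependency graphs. Plans of polynomial length are guaranteed exactly for thin families, where the problem is NP-complete unless there are no dependencies. For classes of fixed size $k$, the worst-case required horizon is $\Theta(n^k)$.

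We have not optimized the exponent in Lemma 6 or the dependence of the constant in Theorem 2 on $k$. It also remains open how to choose, among equivalent task automata, those that give the smallest dependency classes, and which further assumptions make thin teams solvable in polynomial time.

## References

[1] M. Abdulaziz and D. Berger. Computing plan-length bounds using lengths of longest paths. In *AAAI Conference on Artificial Intelligence*, 2021. arXiv:2006.01011.

[2] M. Abdulaziz, C. Gretton, and M. Norrish. A state-space acyclicity property for exponentially tighter plan length bounds. In *International Conference on Automated Planning and Scheduling*, 2017.

[3] C. Bäckström and P. Jonsson. A refined view of causal graphs and component sizes: SP-closed graph classes and beyond. *Journal of Artificial Intelligence Research*, 47:575–611, 2013.

[4] C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

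[5] J. Baumgartner, A. Kuehlmann, and J. Abraham. Property checking via structural analysis. In *Computer Aided Verification*, 2002.

[6] K. M. Chandy and L. Lamport. Distributed snapshots: Determining global states of distributed systems. *ACM Transactions on Computer Systems*, 3(1):63–75, 1985.

[7] H. Chen and O. Giménez. Causal graphs and structurally restricted planning. *Journal of Computer and System Sciences*, 76(7):579–592, 2010.

[8] C. Domshlak and Y. Dinitz. Multi-agent off-line coordination: Structure and complexity. In *European Conference on Planning*, 2001.

[9] O. Giménez and A. Jonsson. Planning over chain causal graphs for variables with domains of size 5 is NP-hard. *Journal of Artificial Intelligence Research*, 34:675–706, 2009.

[10] M. Guo and D. V. Dimarogonas. Multi-agent plan reconfiguration under local LTL specifications. *International Journal of Robotics Research*, 34(2):218–235, 2015.

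[11] A. Jonsson, P. Jonsson, and T. Lööw. Limitations of acyclic causal graphs for planning. *Artificial Intelligence*, 210:36–55, 2014.

[12] D. Kozen. Lower bounds for natural proof systems. In *IEEE Symposium on Foundations of Computer Science*, pages 254–266, 1977.

[13] L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Communications of the ACM*, 21(7):558–565, 1978.

[14] Ph. Schnoebelen. Verifying lossy channel systems has nonprimitive recursive complexity. *Information Processing Letters*, 83(5):251–261, 2002.

[15] J. Tumova and D. V. Dimarogonas. A receding horizon approach to multi-agent planning from local LTL specifications. In *American Control Conference*, pages 1775–1780, 2014.

[16] J. Tumova and D. V. Dimarogonas. Multi-agent planning under local LTL specifications and event-based synchronization. *Automatica*, 70:239–248, 2016. arXiv:1610.08380.
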